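# Cardinality Repairs under Order and Disjunctive Dependencies: Two Dichotomies and Their Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cardinality repair is a largest consistent subset of a relation. Livshits and Kimelfeld classified its data complexity for functional dependencies (FDs). We study constraints that still compare two tuples attribute by attribute, but use more than one comparison other than equality. We prove decidable dichotomies between polynomial time and NP-hardness for two classes: FDs together with one order constraint, and FDs whose right-hand side is a disjunction of at most two attributes. The first class has tractable cases of a new kind, in which the order constraint makes an NP-hard set of FDs easy. We then show that two is the largest number of disjuncts that admits a dichotomy, assuming P ≠ NP. With three disjuncts, over one relation and without constants, some repair problems are NP-intermediate, and neither tractability nor NP-hardness is recursively enumerable.

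**Keywords:** Inconsistent Databases; Cardinality Repairs; Denial Constraints; Order Dependencies; Boolean Dependencies

## 1 Preliminaries

### 1.1 Instances and Constraints

We work with one relation over a finite set $U$ of attributes. A *fact* assigns a rational number to each attribute, and an *instance* is a finite set of facts. The *agree set* of two facts consists of the attributes on which they are equal. Their *pattern* is the vector of the signs of their differences. We write $XY$ for $X\cup Y$.

A *disjunctive FD* (DFD) of *width* $w$ has the form $X\to A_1\vee\dots\vee A_w$, where no $A_i$ is in $X$. Two facts violate it if they agree on $X$ and on none of the $A_i$. FDs are the DFDs of width one. DFDs are the clauses of positive Boolean dependencies [2, 14].

An *order constraint* has the form $X: A\sim B$, where $A,B\notin X$ are distinct. Two facts $f,g$ violate it if they agree on $X$ and *cross*, that is, $(f[A]-g[A])(f[B]-g[B])<0$ [17]. For example, $\mathsf{State}:\mathsf{Salary}\sim\mathsf{Rate}$ says that, within a state, a higher salary never has a lower tax rate.

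A *schema* $\Delta$ is a finite set of such constraints over a given $U$.

### 1.2 Repairs

Two facts *conflict* if they violate a constraint. A *cardinality repair* (C-repair) is a maximum independent set of the conflict graph. The problem $\mathrm{CRep}(\Delta)$ is to compute one, for a fixed $\Delta$. NP-hardness refers to polynomial-time Turing reductions.

We use the polynomial-time algorithms for weighted matching and weighted independent set in bipartite graphs, and the following results.

- $\mathrm{CRep}(\{AB\to C,\ AC\to B,\ BC\to A\})$ is NP-hard [9].
- Subdividing an edge by $2\ell$ vertices increases the independence number by $\ell$ [13].
- A supermodular set function can be maximized in polynomial time, given an oracle for its values [6].

### 1.3 Bad Sets and Roots

A set $Z\subseteq U$ is *bad* if it is the agree set of some conflicting pair, and *good* if it is the agree set of some consistent pair. With an order constraint, a set can be both. A *root* is an inclusion-minimal bad set. For FDs alone, the good sets are the closed sets and the bad sets are the others.

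The schema $\Delta-Z$, over $U\setminus Z$, is obtained as follows. Drop each constraint that has an attribute of $Z$ on its right-hand side, and remove $Z$ from the remaining left-hand sides. Then $\mathrm{CRep}(\Delta-Z)$ is equivalent to $\mathrm{CRep}(\Delta)$ on the instances that are constant on $Z$.

## 2 Main Results

Our criterion uses six simplifications. The first three generalize those of [9].

**Simplification 1.** Some attribute belongs to every root.

**Simplification 2.** $\Delta$ contains $\emptyset\to C$ or $\emptyset\to C\vee D$.

**Simplification 3.** There are exactly two roots, and no good set contains exactly one of them.

The other three concern FDs together with $\emptyset:A\sim B$. Here *closed* and the closure $X^+$ refer to the FDs. We call such a schema *ordered* if every non-closed set contains $A$ or $B$. Let $T=(AB)^+$. An *$A$-link* is a non-closed set $X$ such that $A\in X$, $B\notin X$, and $X\cap T$ is closed. A *$B$-link* is defined symmetrically.

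**Simplification 4.** $\Delta$ is ordered, and it has no $A$-link or no $B$-link.

**Simplification 5.** $\Delta$ is ordered, and $A^+\cap B^+$ contains an attribute other than $A$ and $B$.

**Simplification 6.** $\Delta$ is ordered and has exactly two minimal non-closed sets $X_1,X_2$, where $B\in X_1^+\setminus X_1$ and $A\in X_2^+\setminus X_2$.

We call $\Delta$ *tame* if, for every $Z\subseteq U$, the schema $\Delta-Z$ has no bad set or admits a simplification. Tameness is decidable by inspecting the finitely many sets and patterns.

**Example.** The schema $\{\mathsf{Zip}\to\mathsf{State},\ \mathsf{State}:\mathsf{Salary}\sim\mathsf{Rate}\}$ is not tame. Its roots are $\{\mathsf{Zip}\}$ and $\{\mathsf{State}\}$, and the second is also good. The FD set $\{AC\to B,\ BD\to A\}$ is not tame either, and it is NP-hard by [9]. After we add $\emptyset:A\sim B$, it admits Simplification 6 and is tame.

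**Theorem 1.** *Let $\Delta$ consist either of FDs and at most one order constraint, or of DFDs of width at most two. If $\Delta$ is tame, then $\mathrm{CRep}(\Delta)$ is solvable in polynomial time. Otherwise it is NP-hard.*

**Theorem 2.** *Assume $\mathrm P\neq\mathrm{NP}$, and consider schemas of DFDs of width at most three.*

1. *For some such $\Delta$, the problem $\mathrm{CRep}(\Delta)$ is neither solvable in polynomial time nor NP-hard.*
2. *The set of polynomial-time schemas and the set of NP-hard schemas are both $\Sigma^0_2$-complete. In particular, neither is recursively enumerable.*

Thus, at width three, no effective list of simplifications covers exactly the tractable schemas, and no effective list of reductions covers exactly the hard ones. We do not classify schemas with several order constraints, or with both order and disjunction.

C-repairs under denial constraints were studied in [12]. The FD dichotomy of [9] was extended to weights and APX-completeness in [10]. Beyond FDs, classifications are known for a single equality-generating dependency with two binary atoms [11] and, under bag semantics, for the resilience of certain queries without disequalities [4]. An order constraint alone is handled by longest monotone subsequences [7]. Theorem 2 uses Ladner's diagonalization [8], as does the absence of a dichotomy in fragments of SNP [5]. The difficulty here is that conflicts involve only two facts, and that every instance, however malformed, must be repaired.

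Sections 3 and 4 give the two sides of Theorem 1, and Section 5 gives the construction behind Theorem 2. Section 6 completes the proofs.

## 3 Tractability Side

In this section $\Delta$ is tame and belongs to one of the classes of Theorem 1. We assume inductively that an instance can be repaired in polynomial time if it is constant on some attribute. We show that each simplification then gives a polynomial-time algorithm.

### 3.1 Simplifications 1–5

**Lemma 3.** *If one of Simplifications 1–3 applies, then $\mathrm{CRep}(\Delta)$ is solvable in polynomial time.*

*Proof.* Under Simplification 1, facts that differ on the common attribute never conflict. We repair each of its values separately.

Under $\emptyset\to C\vee D$, a consistent set is constant on $C$ or on $D$. Indeed, two facts that differ on $C$ share a value of $D$, and a fact with another value of $D$ would have to agree with both on $C$. We try all values of $C$ and of $D$. The case $\emptyset\to C$ is the case $C=D$.

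Under Simplification 3, the roots $X,X'$ form a *marriage*: facts that agree on exactly one of them conflict, and facts that agree on neither do not. As in [9], we repair each class of facts that agree on $XX'$. We then take a maximum-weight matching between the $X$-values and the $X'$-values. ∎

For an ordered schema, the *point* of a fact $f$ is $(f[A],f[B])$. A *row* has a fixed value of $A$, and a *column* has a fixed value of $B$. Facts that do not cross can conflict only if they share a row or a column.

**Lemma 4.** *If Simplification 4 or 5 applies, then $\mathrm{CRep}(\Delta)$ is solvable in polynomial time.*

*Proof.* Suppose $E\in A^+\cap B^+$ is as in Simplification 5. Sort a consistent set by its points, and cut between consecutive facts that differ on both $A$ and $B$. Each part is constant on $E$, and the parts lie in rectangles that increase strictly in both coordinates. Facts in different rectangles never conflict. So we repair each pair of a rectangle and an $E$-value, and find the best sequence of pairs by dynamic programming.

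For Simplification 4, assume by symmetry that there is no $A$-link. We use the following observation.

(∗) Let $f,g$ agree on $T$, and let $f'$ lie in their row but in another column. If $f'$ is consistent with $f$, then it is consistent with $g$.

To see this, let $X$ be the agree set of $f'$ and $g$. The set $X\cap T$ is the intersection of $T$ with the closed agree set of $f'$ and $f$, so it is closed. Since $X$ is not an $A$-link, $X$ is closed.

Consider sequences of pairs of facts $(g_i,h_i)$ with the following properties:

- $g_i$ and $h_i$ share a column, and these columns increase strictly with $i$;
- $g_i[A]\le h_i[A]\le g_{i+1}[A]$ and $h_i[A]<g_{i+2}[A]$;
- $h_i$ is consistent with $g_{i+1}$.

Let $K_i$ consist of the facts in the column of $g_i$, from row $g_i[A]$ to row $h_i[A]$, that are consistent with $g_i$ and $h_i$. If $h_i$ and $g_{i+1}$ share a row, let $L_i$ consist of the facts strictly between them in that row that are consistent with both.

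Facts from different pieces neither cross nor share a column. They share a row only if they come from $K_i,L_i,K_{i+1}$ and lie in the row of $h_i$ and $g_{i+1}$. In that row, the facts of $K_i$ agree with $h_i$ on $T$, and those of $K_{i+1}$ agree with $g_{i+1}$ on $T$. By (∗), different pieces do not conflict.

Every consistent set $J$ is covered by the pieces of such a sequence. Ignore each column whose facts all lie in one row that has facts of $J$ on both sides. In each other column of $J$, let $g_i$ and $h_i$ be facts with the least and greatest value of $A$.

Each piece is constant on $A$ or on $B$, so we can repair it. The conditions involve at most three consecutive pairs, so dynamic programming finds the best sequence. ∎

### 3.2 Simplification 6

We begin with a consequence of tameness that is also needed in Section 4.

**Lemma 5.** *Let $\Delta$ be ordered, let $Z$ contain $A$ or $B$, and let $\Delta-Z$ be tame. If $X\ne X'$ are minimal non-closed supersets of $Z$, then they form a marriage on the facts that agree on $Z$. In particular, no closed superset of $Z$ contains exactly one of them.*

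*Proof.* The schema $\Delta-Z$ consists of FDs. Remove also the attributes common to all its roots. The result has at least two roots, none of them empty, and they have no common attribute. Hence only Simplification 3 can apply to it. ∎

Now let $X_1,X_2$ be as in Simplification 6, so $A\in X_1$ and $B\in X_2$. Facts at different points of a row conflict exactly when they agree on $X_1$. The same holds for columns and $X_2$. Call a set *one-sided* if it contains $AB$ and exactly one of $X_1,X_2$.

**Lemma 6.** *Up to exchanging $A$ with $B$, one of the following holds.*

- *(a) No one-sided set is closed. Thus $X_1,X_2$ form a marriage on every set of non-crossing facts.*
- *(b) Every one-sided set is closed.*
- *(c) The set $N=X_1\setminus\{A\}$ is contained in $X_2$. Within a column, $X_2$ forms a marriage with a set $X_1'\supseteq X_1$.*

*Proof.* Suppose that $Y$ is a closed one-sided set and $Y'$ is a non-closed one. By symmetry, $X_1\subseteq Y'$. Let $X_1'\subseteq Y'$ be a minimal non-closed superset of $\{B\}$. It does not contain $X_2$, so it contains $X_1$. By Lemma 5 it forms a marriage with $X_2$ in every column. Hence every closed set containing $X_2$ contains $X_1$. It follows that $Y$ contains $X_1$ and not $X_2$.

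If $X_1\not\subseteq X_2A$, then $X_2A$ is non-closed. It therefore contains a minimal non-closed superset of $\{A\}$ other than $X_1$, and this set contains $X_2$. Then $Y$ contradicts Lemma 5 for $Z=\{A\}$. ∎

Let $I$ have $n$ facts, and replace the values of $A$ and $B$ by their ranks. A *staircase* is a sequence $\pi=(p_1,\dots,p_t)$ of points of $[n]^2$ in which each step increases one coordinate by one. Its *legs* are its maximal straight segments, and consecutive legs meet at a *corner*. Let $\mathrm{val}(\pi)$ be the size of a C-repair of the facts on $\pi$. Every consistent set lies on a staircase from $(1,1)$ to $(n,n)$.

**Lemma 7.** *Given $\pi$, a C-repair of the facts on $\pi$ can be computed in polynomial time.*

*Proof.* A single point is covered by the inductive assumption. In case (a) we use matching, as in Lemma 3.

In case (b), replace each class of facts that agree on $X_1X_2$ by one vertex, weighted by the size of its C-repair. In a row leg, the vertices with a given $X_1$-value form a complete multipartite graph with one part per point. Column legs are similar, and there are no other edges.

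In one such graph, let $P,P'$ be the parts at the two ends of the leg, and let $w$ be the largest weight of another part (zero if there is none). The other parts have no outside neighbors, so they contribute $w$ exactly when neither $P$ nor $P'$ is used. Replace them by two vertices of weight $w$, one adjacent to all of $P$ and the other to all of $P'$. Since $P$ and $P'$ cannot both be used, this increases the optimum by exactly $w$. The resulting graph is bipartite.

In case (c), we treat each value of $N$ separately. Each row leg then contributes facts from at most one point. Once these points are chosen, all remaining conflicts lie within columns. Each column depends on at most two consecutive choices, so dynamic programming applies. ∎

There are exponentially many staircases. We will show that only polynomially many of them carry an interaction between their two ends.

Let $\pi$ have $r\ge1$ legs. Partition the facts at $p_1$ into *entry classes*: by $X_2$ if the first leg is a row, and by $X_1$ otherwise. Partition the facts at $p_t$ into *exit classes* in the same way, according to the last leg. Given an entry class, add a fact $x$ that conflicts with exactly this class. It lies one perpendicular step before $p_1$, agrees with the class on the relevant $X_i$, and has fresh values elsewhere. Given an exit class, add $y$ after $p_t$ likewise. The extended staircase has $r+2$ legs.

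**Lemma 8.** *Every induced path from $x$ to $y$ has length congruent to $r$ modulo 2.*

*Proof.* Under a marriage $X,X'$, facts that agree on $XX'$ have the same neighbors outside their class. A set of two or more vertices of a path with this property contains both ends of the path. So an induced path whose ends are in different classes meets each class at most once. Its edges then alternate between agreement on $X$ and agreement on $X'$, since otherwise it has a chord.

In case (a), the first and last edges are of the same kind exactly when $r$ is odd. The claim follows.

In case (b), the classes of $X_1X_2$ have the same property, so no edge of the path stays at one point. A maximal subpath inside one leg lies in a complete multipartite graph. It is either one edge between the ends of the leg, or two edges that return to the same point. Each of the $r+2$ legs is crossed an odd number of times, and the claim follows.

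In case (c), all facts of the path agree on $N$. Those at different points of a row leg are therefore adjacent. The path meets both ends of such a leg, so it avoids the interior. Suppose it has two facts at one end. Then its fact at the other end is unique and has these two as its neighbors, so the path can neither end there nor continue beyond it. This is impossible.

Hence the path has one fact at each corner, and it crosses each row leg by one edge. In a column leg it alternates, and it starts and ends with agreement on $X_2$. So it crosses every leg by an odd number of edges. ∎

For a set $Q$ of entry classes and a set $R$ of exit classes, let $v(Q,R)$ be the optimum on $\pi$ when only these classes are kept at $p_1$ and $p_t$. Let $m(\pi;R)=v(\mathrm{all},R)-v(\emptyset,R)$. The next lemma is an exchange argument in the spirit of Shapley's results on assignments [15].

**Lemma 9.** *As $R$ grows, $m(\pi;R)$ is nondecreasing if $r$ is even, and nonincreasing if $r$ is odd.*

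*Proof.* By telescoping, it suffices to find the sign of the second difference of $v$ when one entry class and one exit class are added. Add $x$ and $y$ for these classes. For $S\subseteq\{x,y\}$, let $\alpha_S$ be the largest number of original facts in an independent set that meets $\{x,y\}$ in $S$. The second difference is $\alpha_\emptyset+\alpha_{xy}-\alpha_x-\alpha_y$.

If $r$ is odd, take optimal sets for $\alpha_\emptyset$ and $\alpha_{xy}$. Their symmetric difference induces a bipartite graph with $x,y$ on the same side. By Lemma 8, $x$ and $y$ lie in different components. Exchanging the two sets on the component of $x$ gives $\alpha_\emptyset+\alpha_{xy}\le\alpha_x+\alpha_y$. If $r$ is even, the same argument applied to $\alpha_x$ and $\alpha_y$ gives the reverse inequality. ∎

**Lemma 10.** *If Simplification 6 applies, then $\mathrm{CRep}(\Delta)$ is solvable in polynomial time.*

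*Proof.* Let $\pi^-$ be $\pi$ without its last point, and define
$$m(\pi)=\mathrm{val}(p_1,\dots,p_t)-\mathrm{val}(p_2,\dots,p_t),\qquad \delta(\pi)=m(\pi)-m(\pi^-).$$
The empty staircase has $\mathrm{val}=m=0$. Then $0\le m(\pi)\le n$, and
$$\mathrm{val}(\pi)=\sum_{i\le j}\delta(p_i,\dots,p_j).\tag{1}$$
For $t\ge2$, let $J(\pi)$ be the closed interval between $m(\pi^-)$ and $m(\pi)$. By Lemma 9, it contains every $m(\pi;R)$.

Suppose that $\pi'$ extends $\pi$ and turns at $p_t$. A consistent set $S$ of facts on the new points affects $\pi$ only by excluding exit classes. Let $R_S$ consist of the remaining classes. Then
$$m(\pi')=\max_S\big(|S|+v(\mathrm{all},R_S)\big)-\max_S\big(|S|+v(\emptyset,R_S)\big)\in J(\pi).$$

Fix the first point and the first direction. We claim that the intervals of the staircases with $r$ legs have pairwise disjoint interiors. Along a single last leg, $m$ is monotone by Lemma 9, so the intervals are consecutive. For $r\ge2$, these intervals lie in $J(\pi_0)$, where $\pi_0$ is the prefix that ends at the last corner. The claim follows by induction on $r$.

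The intervals have integer ends in $[0,n]$, so at most $n$ of them have positive length for each $r$. Altogether, $O(n^4)$ staircases have $\delta\ne0$. Each one with at least two legs extends another by one leg, so we can list them all using Lemma 7.

Let $\mathcal P$ consist of their prefixes and all single points. As in multi-pattern matching [1], follow a staircase while remembering its longest suffix in $\mathcal P$. This suffix and the next step determine the next such suffix, and all nonzero terms of (1) that end at the new point. Maximizing (1) is thus a longest-path problem in an acyclic graph of polynomial size. Lemma 7 then repairs the best staircase. ∎

## 4 Hardness Side

The *double subdivision* of a graph has a *center* $c_i$ for each vertex $i$, and a *leaf* $\ell_{i,e}$ for each edge $e$ at $i$. Each center is adjacent to its leaves, and the two leaves of an edge are adjacent. By [13], maximum independent set is NP-hard on these graphs.

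### 4.1 Schemas without an Empty Left-Hand Side

**Lemma 11.** *If $\Delta$ has at least two roots and Simplification 3 does not apply, then $\mathrm{CRep}(\Delta)$ is NP-hard.*

*Proof.* Suppose first that a good set $Y$ contains a root $X$ but not a root $X'$. Let $s,s'$ be conflicting patterns with zero sets $X,X'$, and let $t$ be a consistent pattern with zero set $Y$. Given a graph with vertices $1,\dots,n$ and edges $1,\dots,m$, put $K=2(m+n)+1$ and define the facts
$$c_i=Ki\,s'+(m+i)\,s,\qquad \ell_{i,e}=Ki\,s'+e\,t.$$
For equal $i$, two leaves have pattern $\pm t$, and the center and a leaf have pattern $\pm s$. For different $i$, the facts differ on every attribute outside $X'$. The two leaves of an edge have pattern $\pm s'$. Any other such pair differs on $X'\setminus X$ or on $X'\setminus Y$, so its agree set is a proper subset of a root. The conflict graph is therefore the double subdivision.

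Otherwise there are three roots $X_1,X_2,X_3$, and none of them is good. We use the fact-wise reduction of [9]. Map $(a_1,a_2,a_3)$ to the fact whose attribute $C$ encodes the tuple of those $a_i$ with $C\notin X_i$. Triples that differ exactly in the coordinates $S$ yield the agree set $\bigcap_{i\in S}X_i$. They conflict exactly when $|S|=1$, as under $\{AB\to C,AC\to B,BC\to A\}$. ∎

### 4.2 Schemas with $\emptyset:A\sim B$

In this subsection $\Delta$ consists of FDs and $\emptyset:A\sim B$, and the empty set is closed.

**Lemma 12.** *If $\Delta$ is not ordered, then $\mathrm{CRep}(\Delta)$ is NP-hard.*

*Proof.* Let $Z$ be a non-closed set that avoids $A$ and $B$. Given a graph on $n$ vertices, put $K=n+1$. Place $c_i$ at $(Ki+n,Ki)$ and its $j$th leaf at $(Ki+j,Ki+j)$. Let the two leaves of each edge agree on $Z$, and let all other values be distinct. The conflict graph is the double subdivision. ∎

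**Lemma 13.** *Suppose that $\Delta$ is ordered, that $\Delta-Z$ is tame for all nonempty $Z$, and that none of Simplifications 4–6 applies. Then $\mathrm{CRep}(\Delta)$ is NP-hard.*

*Proof.* Let $X$ be an $A$-link. Then $A^+\subseteq X\cap T$, so $B\notin A^+$. Let $X'\subseteq X$ be a minimal non-closed superset of $A^+$. If $A^+B$ is non-closed, it is another such superset. Lemma 5, applied to $T$, then gives $X'\subseteq T$. But now the closed set $X\cap T$ contains $X'$ and not $B$, contradicting the same lemma.

Thus $T=A^+B$, and symmetrically $T=B^+A$. Since Simplification 5 fails, all subsets of $AB$ are closed.

The links contain minimal non-closed sets $X_1,X_2$ with $X_1\cap AB=\{A\}$ and $X_2\cap AB=\{B\}$. Since Simplification 6 fails, one of the following holds up to symmetry:

- (i) the set $Y=X_1^+$ does not contain $B$;
- (ii) there is a third minimal non-closed set $X_3$, and $A\in X_3$.

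We reduce from Max-Cut on the vertices $1,\dots,n$. Vertex $k$ has a *stage* with origin $(2k,8k)$.

*The gadget.* A gadget has eight facts. Relative to the origin of its stage, six of them lie at
$$x:(0,0),\quad u:(0,2),\quad w:(0,6),\quad u':(1,2),\quad w':(1,6),\quad z:(1,8).$$
The edges $uu'$ and $ww'$ have label $X_2$. The rest of the gadget depends on the case.

- In case (i), $y$ is at $(0,5)$ and $y'$ is at $(1,3)$. Edges labeled $X_1$ join each of $x,y$ to each of $u,w$, and each of $z,y'$ to each of $u',w'$. The non-edges $xy,uw,zy',u'w'$ have label $Y$.
- In case (ii), $y$ and $y'$ are at $(0,0)$ and $(1,8)$ if $B\in X_3$, and at $(0,1)$ and $(1,7)$ otherwise. The edges $xy,zy'$ have label $X_3$. The edges $xw,yu,zu',y'w'$ have label $X_1$.

A *wire* has a gadget in each of several consecutive stages. An edge labeled $X_2$ joins each $z$ to the next $x$. Two facts get the same value of an attribute $C\notin AB$ exactly when they are connected by labeled pairs whose labels all contain $C$.

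We check the pairs of a wire that share a row or a column.

In case (i), every connection between the ends of an edge uses a pair with the label of that edge. Every connection between the ends of a $Y$-pair uses the label $X_1$ or $Y$. So each labeled pair agrees exactly on its label, and no other pair shares a row or a column.

In case (ii), the gadget is an 8-cycle. For two of its facts in a common row or column, the longer arc carries all three labels. Hence edges agree exactly on their labels. All other pairs of the wire in a common row or column agree on $X_1\cap X_3$ or on $X_2\cap X_3$, and these sets are closed.

Thus the FD conflicts in a wire are exactly its edges. Different wires agree only within $AB$, so they have no FD conflicts.

Call the facts at $(1,2),(1,3)$ *early*, and those at $(0,5),(0,6)$ *late*. The crossing pairs are exactly the early–late pairs of a stage. So a repair chooses, for each stage $k$, the early facts ($s_k=1$) or the late facts ($s_k=0$).

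Under either choice, a gadget consists of an $x$–$z$ path and two additional facts. The path has length 3 in case (i) and 4 in case (ii). The additional facts are $y',w'$ when $s_k=1$, and $y,u$ when $s_k=0$. They are adjacent, and one of them can be added to any independent set on the path. So they always contribute exactly one.

*The reduction.* For each graph edge $i<j$, build two wires over the stages $i,\dots,j$, and trim them as follows.

- In stage $j$, keep only $x$ and the late fact $w$.
- In stage $i$, keep either $\{u',z\}$ or $\{y',w',z\}$. For the second option in case (ii), move $w'$ to the point of $u'$.

The wire then begins with an early fact at distance 1 or 2 from $z$. Choose the option that gives the whole path an odd number of vertices. Such a path loses one from its independence number when one or both ends are removed. So the wire contributes a constant plus $s_i(1-s_j)$.

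Finally, add one late fact in stage $i$ and one early fact in stage $j$, with fresh values outside $AB$. Up to a constant, the edge contributes
$$2s_i(1-s_j)+(1-s_i)+s_j=1+[s_i\ne s_j].$$
The size of a C-repair is therefore a known constant plus the size of a maximum cut. ∎

## 5 Three Disjuncts

### 5.1 Simulating Types

A *typed schema* $H$ consists of an attribute set $U$ and a finite triangle-free graph on *types*. Each edge carries one rule, $X\to Y$ or $X\to\bot$. A *typed fact* is a type together with a tuple over $U$. Two typed facts conflict if their types are adjacent, they agree on $X$, and, for a rule $X\to Y$, they disagree somewhere on $Y$.

**Lemma 14.** *A set of vectors at pairwise Hamming distance at most 2 is contained in one of the following:*

- *a ball of radius 1;*
- *a plane, in which only two fixed coordinates vary;*
- *a tetrahedron, that is, a set of the form $\{000,110,011,101\}$ up to renaming coordinates and values, with all other coordinates constant.*

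*Proof.* If no two vectors are at distance 2, use a ball around any of them. Otherwise write two of them as $00z$ and $11z$. A vector with a suffix other than $z$ has prefix $01$ or $10$, and its suffix is at distance 1 from $z$. If there is no such vector, we have a plane.

Suppose that $01z'$ is such a vector. If no $10z''$ with $z''\neq z$ occurs, the set lies in the ball around $01z$. Otherwise $z''=z'$, and the distance bound leaves only $00z,11z,01z',10z'$. ∎

All three shapes have diameter at most 2. For a given finite set of vectors, only polynomially many of them need to be considered.

**Lemma 15.** *From $H$ one can compute a schema $\Delta_H$ of DFDs of width at most three with two properties. The repair problem of $H$ reduces to $\mathrm{CRep}(\Delta_H)$, and $\mathrm{CRep}(\Delta_H)$ reduces to the weighted repair problem of $H$.*

*Proof.* Add an attribute $T_i$ for each type $i$, and include these DFDs:

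- $\emptyset\to T_i\vee T_j\vee T_k$, for all distinct $i,j,k$;
- $X\to T_i\vee T_j$, for an edge $ij$ with rule $X\to\bot$;
- $X\to T_i\vee T_j\vee C$, for an edge $ij$ with rule $X\to Y$ and each $C\in Y\setminus X$.

Encode type $i$ by $T_i=1$ and $T_j=0$ for $j\ne i$. This preserves the conflict graph and gives the first reduction.

Conversely, the $T$-vectors of a consistent set are at pairwise distance at most 2. By Lemma 14, it suffices to solve instances whose $T$-vectors lie in one of the three shapes.

In a ball, the facts at the center conflict with nothing. Give type $i$ to the facts that differ from the center on $T_i$. The conflicts are then those of $H$. Facts that become the same typed fact are merged into one weighted fact.

In the plane of $T_i,T_j$, only the rule of the edge $ij$, if there is one, can be violated. Treat each value of its left-hand side $X$ separately. Associate with a fact $f$ the triple $(f[T_i],f[T_j],f[Y])$, using $f$ itself as the third entry for a rule $X\to\bot$. Two facts are consistent exactly when their triples are at distance at most 2. By Lemma 14, an optimum is the set of all facts in the best ball, plane or tetrahedron.

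In a tetrahedron on $T_i,T_j,T_k$, some pair of these types, say $ij$, is not an edge. Then facts with equal $T_k$ do not conflict. As $T_k$ takes two values, the conflict graph is bipartite. ∎

### 5.2 Simulating Programs

We use deterministic programs with finite control whose registers are the attributes of $U$. The input register $O$ is never written, and the output registers are $C_0,C_1$. A program reads an *oracle*, which interprets finitely many function symbols. Each symbol $f$ has a fixed set $X_f$ of argument registers, and it is of one of two kinds.

- A *pointer* symbol has a fixed target $A_f\notin X_f$. It is used in instructions $A_f:=f(X_f)$.
- A *label* symbol has a finite range. It is used to branch on the value of $f(X_f)$, and a value with no branch leaves the program stuck.

A *move* is an arc of the control graph. The start state has one outgoing move, which reads nothing, and no incoming move. Every other non-halting state executes one instruction.

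A *step* is a move together with a tuple $t$, the register contents after the move. Unless it is a start step, it makes a *claim*: either $f(t[X_f])=t[A_f]$, or that $f(t[X_f])$ is the label of the move.

Let $U_q$ be $\{O\}$ for the start state, $U\setminus\{A_f\}$ for a pointer state, and $U$ otherwise. A step from $q$ to $q'$ has the *tail position* $(q,t[U_q])$ and the *head position* $(q',t[U_{q'}])$. A *run* is a sequence of steps from the start to the halting state, with matching positions, whose claims hold in one oracle. Determinism gives the following property.

(D) Two distinct steps with the same tail position, other than a start position, make contradictory claims.

Initial register contents have infinite *depth*. A value written by a pointer instruction has depth one more than the largest depth of its arguments, or depth one if there are none.

A program is *bounded* if, for some $K$, the outputs of all runs have depth at most $K$. It is *universal* if, from a graph, one can compute in polynomial time one run per edge that outputs the two ends of that edge, where the runs use one oracle and distinct inputs.

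We now build a typed schema in which the two branches of an induced path check each other, an idea familiar from hardness proofs for induced paths [3].

Each move $\mu$ has two *rails* of types: $(\mu,0,k)$ for $1\le k\le6$, and $(\mu,1,k)$ for $0\le k\le7$. We omit $(\mu,1,7)$ if $\mu$ enters the halting state. The parity of a type is that of its *index* $k$. There are also an even type $s_0$, odd types $s_1$ and $v$, and an *apex* type $z$.

An *end* has one even and one odd *port*:

- the tail end of $\mu$ has ports $(\mu,1,0)$ and $(\mu,0,1)$;
- the head end of a non-halting $\mu$ has ports $(\mu,0,6)$ and $(\mu,1,7)$;
- one additional end, at the start state, has ports $s_0$ and $s_1$.

The edges are as follows.

1. *Rail edges* join $(\mu,j,k)$ to $(\mu,j,k+1)$, with rule $U\to\bot$.
2. *Port edges* join the even port of an end at state $q$ to the odd port of every other end at $q$, with rule $U_q\to\bot$. The two ports of one end of a move are joined with rule $U_q\to U$.
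3. *Apex edges* join $z$ to $s_0$ and to $s_1$, with rule $O\to\bot$.
4. *Claim edges* join $(\mu,j,2)$ to $(\mu',j',5)$, for all $j,j'$, when $\mu,\mu'$ use the same symbol $f$. For a pointer symbol the rule is $X_f\to A_f$. For a label symbol the edge is present only if the labels differ, and its rule is $X_f\to\bot$.
5. *Exit edges* join the *exit* $(\mu,j,6)$ of a halting move to $v$, with rule $C_j\to\bot$.

Every edge that avoids $z$ joins opposite parities, and $s_0,s_1$ are not adjacent. So the type graph is triangle-free.

Facts of one of the types $z,s_0,s_1$ with the same $O$-value are non-adjacent and have the same neighbors, so we merge them and add their weights. At the level of facts, each step now has two rails. At every position, the even port of each end is adjacent to the odd port of every *other* end. We call claim and exit edges *global*. All other edges preserve $O$.

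**Lemma 16.** *If the program is universal, then the repair problem of its typed schema is NP-hard.*

*Proof.* For each run, include the rails of its steps and one fact of each type $z,s_0,s_1$. For each graph vertex, include a fact of type $v$ that has the vertex as its value in all attributes.

There are no claim edges, since one oracle satisfies all claims. A run never repeats a position, and different runs have different inputs. So each position in use has exactly two ends. Each run thus yields one path from exit to exit through its apex. Both exits are even and the neighbors of the apex have opposite parities, so this path has an even number of vertices. The conflict graph subdivides every edge of the given graph by an even number of vertices, and [13] applies. ∎

**Lemma 17.** *If the program is bounded, then the weighted repair problem of its typed schema is solvable in polynomial time.*

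*Proof.* We first remove the exit edges of all runs, and then reduce the problem to supermodular maximization.

*Guessing the outputs.* Consider the facts of index 2 or 5 whose steps make a claim about a fixed pointer term $f(\bar a)$. If an independent set contains such facts of both indices, they all claim the same value. So the set survives one of these operations:

- delete those of index 2;
- delete those of index 5;
- choose a value and delete those that claim another value.

Start with $D_0=\emptyset$. In round $j\le K$, apply one such operation to each untreated pointer term with arguments in $D_{j-1}$. Let $D_j$ consist of $D_{j-1}$ and the chosen values. Then, for each $d\in D_K$ and $j\in\{0,1\}$, delete either all exits on rail $j$ with $C_j=d$, or all $v$-facts with $C_j=d$.

The size of $D_K$ is bounded by a constant. So there are polynomially many outcomes, and every independent set survives in one of them. Fix an outcome $G$. By induction on depth, a run whose rails all lie in $G$ has its outputs in $D_K$. Hence its exits have no neighbor of type $v$.

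*The set function.* Let the index-5 facts of each step form one *class*, and let each $v$-fact form its own class. For a set $\sigma$ of classes, obtain $G_\sigma$ by deleting the classes outside $\sigma$, and every even fact with a global edge to a class in $\sigma$. Let $F(\sigma)$ be the maximum weight of an independent set in $G_\sigma$.

The members of a class have the same global neighbors, so every independent set lies in some $G_\sigma$. The graph $G_\sigma$ has no global edges. Each of its components therefore has at most one apex, and is bipartite without it. So $F$ is computable in polynomial time. By [6], it remains to prove that $F$ is supermodular.

Let $I\subseteq G_\sigma$ and $J\subseteq G_\tau$ be optimal. Call a fact of $I\triangle J$ *pinned* if it is missing from $G_\sigma$ or from $G_\tau$. Unpinned facts, and those of $I\cap J$, lie in both $G_{\sigma\cup\tau}$ and $G_{\sigma\cap\tau}$. Odd pinned facts lie in $G_{\sigma\cup\tau}$, and even pinned facts lie in $G_{\sigma\cap\tau}$.

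Define the *sign* of a non-apex fact of $I\triangle J$ as its parity plus its indicator in $I$, modulo 2. Suppose that, in each component of $G[I\triangle J]$, all pinned facts have the same sign. Then one side of the component contains all its odd pinned facts and none of its even ones. Give that side to $I'$ and the other side to $J'$, and add $I\cap J$ to both. These are independent sets in $G_{\sigma\cup\tau}$ and $G_{\sigma\cap\tau}$ with the same total weight as $I$ and $J$, as required.

*The signs agree.* Suppose not, and take a shortest path in $G[I\triangle J]$ between pinned facts of different signs. It is induced, and only its ends are pinned. Edges that avoid apexes preserve the sign, so the path contains an apex. Follow its two branches from this apex. No fact on one branch is adjacent to a fact on the other. The branches begin at $s_0$ and $s_1$, the two ports of an end.

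Suppose that the branches have reached the two ports of an end, from its rails or from the apex. Ports are not pinned, so both branches continue along port edges. They reach the ports of one and the same new end, since otherwise the two new facts are adjacent. A further port edge would lead back, or to a neighbor of the other branch. So both branches enter the rails of the new step.

They follow these rails to the two facts of index 2, or to the two facts of index 5. These two facts have the same parity, and the path between them has odd length because of the apex. So one is in $I$ and the other is in $J$. They also belong to the same graphs $G_\sigma$, so neither is pinned. A global neighbor of one is adjacent to the other, so both branches stay on the rails. The same holds at the second such pair. Thus the branches traverse the whole step, forward or backward, and reach its other end or its exits.

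The path is finite, so the branches traverse distinct steps $e_1,\dots,e_\ell$ and reach the exits of $e_\ell$. They never return to the start position, whose ports are adjacent to $s_0$ or $s_1$. No two of the steps make contradictory claims, because a claim edge would then join the branches.

Both $e_1$ and $e_\ell$ are traversed forward. If $e_i$ were the last step traversed backward, then $e_i$ and $e_{i+1}$ would have the same tail position, contradicting (D). So the steps form a run whose rails lie in $G$. Its exits have no global neighbor. They are therefore not pinned, and the path cannot continue from them. This is a contradiction. ∎

### 5.3 Simulating Machines

Let $M$ be a deterministic one-tape Turing machine that starts on a blank tape and never halts. Some of its states are marked *loud*, and the others are *silent*.

**Lemma 18.** *From $M$ one can compute a schema $\Delta_M$ of DFDs of width at most three with the following properties. If $M$ is eventually always silent, then $\mathrm{CRep}(\Delta_M)$ is solvable in polynomial time. If $M$ is eventually always loud, then $\mathrm{CRep}(\Delta_M)$ is NP-hard.*

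*Proof.* Encode the configuration at time $t$ by a word $c_t$ of length $t+1$, followed by an end marker. There is a finite automaton that reads two infinite words in parallel with the following behavior. If the first word begins with the encoding for time $t$, it accepts exactly when the second begins with the encoding for time $t+1$. It does so after $O(t+1)$ letters, and it records whether the new state is loud.

Our program has additional registers $R_0,R_1,P,P'$. It runs through a sequence of values of $P$ by executing $P:=p()$ and then repeating $P':=h(P)$; $P:=h'(P')$. For a fixed oracle, this sequence is always the same. The *word of $R_i$* is the corresponding sequence of labels $\lambda_i(R_i,P)$. The program keeps a bit $i$ in its control and proceeds as follows. A failed check leaves it stuck.

1. Set $R_0:=r()$ and $i:=0$. Check that the word of $R_0$ begins with the encoding for time 0.
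2. Set $R_{1-i}:=n_i(R_i)$. Check with the automaton that its word follows the word of $R_i$. Flip $i$.
3. If the new state is loud and the label $\mathrm{stop}_i(O,R_i)$ is 1, set $C_j:=\mathrm{out}_{i,j}(R_i)$ for $j=0,1$ and halt. Otherwise return to line 2.

For every oracle, after $t$ iterations the word of $R_i$ begins with the encoding for time $t$, and $R_i$ has depth $t+1$. If $M$ is loud only finitely often, the program is therefore bounded.

Suppose instead that $M$ is loud at all times from some $t_0\ge1$ on. Number the edges of a given graph $0,\dots,m-1$. Let the oracle describe the computation of $M$, stop input $a$ at time $t_0+a$, and output there the ends of edge $a$. The runs have length $O((t_0+m)^2)$, so the program is universal.

Lemmas 15–17 complete the proof. ∎

## 6 Proof of Main Results

**Proof of Theorem 1.** Both classes are closed under passing to $\Delta-Z$, and so is tameness. If $\Delta$ is tame, we use induction on $|U|$. When there is no bad set, the instance is its own repair. Otherwise Lemma 3, 4 or 10 applies.

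If $\Delta$ is not tame, take a maximal $Z$ such that $\Delta'=\Delta-Z$ has a bad set and admits no simplification. Then $\Delta'-Z'$ is tame for every nonempty $Z'$, and it suffices to prove that $\Delta'$ is hard.

If the empty set is not bad, then $\Delta'$ has at least two roots, since Simplification 1 fails. Lemma 11 applies. If the empty set is bad, then some constraint has an empty left-hand side. Since Simplification 2 fails, this is the order constraint, and the empty set is closed. Lemma 12 or 13 applies. ∎

**Proof of Theorem 2.** Let $L(\Delta)$ be the set of pairs $(I,k)$ such that $I$ has a consistent subset of size at least $k$. It is decidable uniformly in $\Delta$. It is also polynomial-time Turing equivalent to $\mathrm{CRep}(\Delta)$, by deleting facts one at a time.

Let $W_x$ be the $x$th recursively enumerable set, and fix a *waiting mode*, loud or silent. We build a machine $M$ that first computes its own schema $\Delta=\Delta_M$. Formally, let $M_e$ begin by running program $e$ to obtain $\Delta$. Kleene's recursion theorem gives an $e$, computable from $x$, whose output is $\Delta_{M_e}$. For $i=1,2,\dots$, the machine then does the following.

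1. In the waiting mode, it enumerates $W_x$ until $i$ elements have appeared.
2. Using only loud states, it searches for an input on which the $i$th clocked polynomial-time algorithm errs about $L(\Delta)$.
3. Using only silent states, it searches for a formula on which the $i$th clocked polynomial-time oracle algorithm, with oracle $L(\Delta)$, errs about SAT.

If the search in line 2 never ends, then $L(\Delta)$ is in P, and it is NP-hard by Lemma 18. If the search in line 3 never ends, then $L(\Delta)$ is NP-hard, and it is in P by Lemma 18. Since $\mathrm P\ne\mathrm{NP}$, every search ends.

If $W_x$ is infinite, all algorithms and all reductions are refuted. So $\mathrm{CRep}(\Delta)$ is neither solvable in polynomial time nor NP-hard, which proves part 1.

If $W_x$ is finite, the machine eventually waits forever. Then $\mathrm{CRep}(\Delta)$ is solvable in polynomial time if the waiting mode is silent, and NP-hard if it is loud. The set $\{x: W_x\text{ is finite}\}$ is $\Sigma^0_2$-complete [16], and we have reduced it to each of the two sets in part 2. Both sets are in $\Sigma^0_2$, since each condition says that some clocked algorithm is correct on all inputs. ∎

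## References

1. A. Aho and M. Corasick. Efficient string matching: an aid to bibliographic search. *Commun. ACM* 18, 1975.
2. J. Berman and W. Blok. Positive Boolean dependencies. *Inf. Process. Lett.* 27, 1988.
3. D. Bienstock. On the complexity of testing for odd holes and induced odd paths. *Discrete Math.* 90, 1991.
4. M. Bodirsky, Ž. Semanišinová and C. Lutz. The complexity of resilience problems via valued constraint satisfaction. arXiv:2309.15654.
5. T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
6. M. Grötschel, L. Lovász and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1, 1981.
7. R. Karegar, P. Godfrey, L. Golab, M. Kargar, D. Srivastava and J. Szlichta. Efficient discovery of approximate order dependencies. *EDBT*, 2021.
8. R. Ladner. On the structure of polynomial time reducibility. *J. ACM* 22, 1975.
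9. E. Livshits and B. Kimelfeld. The complexity of computing a cardinality repair for functional dependencies. arXiv:1708.09140.
10. E. Livshits, B. Kimelfeld and S. Roy. Computing optimal repairs for functional dependencies. *ACM Trans. Database Syst.* 45, 2020.
11. E. Livshits, R. Kochirgan, S. Tsur, I. Ilyas, B. Kimelfeld and S. Roy. Properties of inconsistency measures for databases. *SIGMOD*, 2021.
12. A. Lopatenko and L. Bertossi. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. *ICDT*, 2007.
13. S. Poljak. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolinae* 15, 1974.
14. Y. Sagiv, C. Delobel, D. S. Parker and R. Fagin. An equivalence between relational database dependencies and a fragment of propositional logic. *J. ACM* 28, 1981.
15. L. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Q.* 9, 1962.
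16. R. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
17. J. Szlichta, P. Godfrey, L. Golab, M. Kargar and D. Srivastava. Effective and complete discovery of order dependencies via set-based axiomatization. *PVLDB* 10, 2017.
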